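# Learning a Linear Dynamical System from One-Bit Outputs without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear dynamical system can be identified from one trajectory of length $T$ at a rate close to $T^{-1/2}$, even if it never mixes. This guarantee needs real-valued outputs, whereas many sensors report only whether the output exceeds a fixed threshold. We determine what can be learned from such a sensor. For systems with mixing time at most $\tau\in[1,\infty]$, driven by Gaussian inputs and noise, the minimax error for the normalized Markov parameters is $\min(\tau,T)^{1/3}/\sqrt T$, up to logarithms and factors polynomial in the system size. Without mixing, the optimal rate is therefore $T^{-1/6}$. Our estimator subtracts an online forecast from each bit and correlates the residual with the inputs. It does not need to know $\tau$, and it runs in polynomial time when the modes are observable and the process noise is nondegenerate. We also show that consistent identification is impossible once the powers of a minimal transition matrix are unbounded, as they are for the double integrator.

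## 1 Introduction

Linear dynamical systems are a basic model in control, time series analysis and sequence learning. One of the main findings of their finite-sample theory is that long memory need not slow down learning (Simchowitz et al., 2018).

Formally, a learner applies inputs $u_1,\dots,u_T$, records outputs $y_1,\dots,y_T$, and estimates the first terms of the impulse response, which are called the Markov parameters. This is possible even when the state is hidden and the transition matrix has eigenvalues on the unit circle (Simchowitz et al., 2019; Bakshi et al., 2023). (*Related work is discussed in App. C.*)

Often, however, $y_t$ is never recorded. A limit switch reports on which side of a mark a machine part lies. A low-power receiver keeps the sign of a voltage. A behavioral experiment records a binary choice. In each case the learner sees only $b_t=\operatorname{sign}(y_t-h)$, for a threshold $h$ that it cannot move.

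Quantization and long memory interact badly. If the state contains a random walk, then $y_t$ has size $\sqrt t$, and a recent input changes $b_t$ with probability about $1/\sqrt t$. The correlation between bits and inputs thus collects a signal of order $\sqrt T$, which is also the order of its noise. With real-valued outputs, one cancels the random walk by subtracting a linear combination of past outputs. *Here those outputs are unavailable.* To our knowledge, it was not known whether general marginally stable systems can be identified in this setting, or at what rate.

In this paper, we answer both questions. A conditional bridge identity shows that any forecast of a bit can be subtracted without changing the signal. We then build a forecaster by treating the slow part of the output as a drifting halfspace over trigonometric features. Our contributions are as follows.

- We give an estimator with error $\tilde O(\min(\tau,T)^{1/3}/\sqrt T)$, with no observability or controllability assumption (Thm. 3.7).
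- We attain the same rate in polynomial time for well-conditioned systems (Thm. 3.10).
- We prove a matching lower bound with two states and one input (Thm. 4.1). Accuracy $\varepsilon$ therefore takes $\tilde\Theta(\min\{\tau^{2/3}\varepsilon^{-2},\varepsilon^{-6}\})$ steps.
- We show that bounded powers of the transition matrix are necessary for consistency (Thm. 4.3).

## 2 Problem Setting and Failure of Plain Correlation

**Problem Setting** The system starts at rest, $x_1=0$, and evolves as

$$x_{t+1}=Ax_t+Bu_t+Hw_t,\qquad y_t=c^\top x_t+D^\top u_t+v_t,\qquad b_t=\operatorname{sign}(y_t-h).$$

The state has dimension at most $d$, and $H$ is square. The inputs $u_t\in\mathbb R^m$ and the noises $w_t,v_t$ are independent standard Gaussians. We observe $(u_t,b_t)_{t\le T}$. Several outputs can be treated one at a time.

The Markov parameters are $G_0=D$ and $G_k=(c^\top A^{k-1}B)^\top$ for $k\ge1$. Fix $\ell\ge2$ and let $g=(G_0,\dots,G_{\ell-1})$. Rescaling the output and the threshold leaves the bits unchanged. The unit variance of $v_t$ is thus a choice of units, and we use the scale-free error

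$$\operatorname{err}(\hat g)=\left|\frac{\hat g}{|\hat g|}-\frac g{|g|}\right|,\qquad \operatorname{err}(0)=2 .$$

For $K\ge2$ and $\tau\in[1,\infty]$, the class $\mathcal S(K,\tau)$ consists of the systems with

$$\|A^k\|\le Ke^{-k/\tau}\ \ (k\ge0),\qquad \|B\|,\|H\|,|c|,|D|\le K,\qquad |g|\ge1/K,\qquad |h|\le1 .$$

The value $\tau=\infty$ allows integrators and undamped oscillators. Our estimators know $d$ and $K$, but not $\tau$ or $h$. We assume $T\ge\max(4,\ell)$ and write $\bar\tau=\min(\tau,T)$.

**Why is correlation not enough?** The classical estimator is $\hat G_k=\sum_{t=\ell}^T b_tu_{t-k}$. Its expectation is proportional to $G_k$ (Bussgang, 1952). Without mixing, however, it need not concentrate. The proof is in App. B.1.

**Theorem 2.1.** *Let $y_t=x_t+u_t+v_t$, $x_{t+1}=x_t+w_t$, $h=0$ and $\ell=2$. The error of the classical estimator does not converge to zero in probability.*

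## 3 RCE: A Residual Correlation Estimator

**Notation** We write $\phi_\sigma$ for the density of $N(0,\sigma^2)$. The symbols $C$, $c_0$ and $\lesssim$ refer to positive absolute constants. The failure probability is $\delta\in(0,1)$. We write $\mathrm{poly}$ for any quantity bounded by a universal polynomial in $d,m,\ell,K,1/\delta$ and $\log T$. It never depends on $\tau$.

The estimator uses every $\ell$-th bit. For $i\le n=\lfloor T/\ell\rfloor$, put

$$s_i=b_{i\ell},\qquad U_i=(u_{i\ell},u_{i\ell-1},\dots,u_{i\ell-\ell+1}).$$

Let $\mathcal F_i$ be generated by the inputs and noises up to time $i\ell$, together with the algorithm's own randomness. Set $V_t=\operatorname{Var}(y_t)$ and $\Gamma=\sum_{i\le n}V_{i\ell}^{-1/2}$. Summing the squared impulse response gives

$$1\le V_t\le5K^6\min(t,\tau),\qquad \Gamma\ge\frac{T}{5\ell K^3\sqrt{\bar\tau}}. \tag{1}$$

The section has three parts: (1) we **reduce identification to forecasting**; (2) we construct a **forecaster** that gives the optimal rate; (3) we **find the frequencies** that it needs in polynomial time.

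### 3.1 Estimating Markov Parameters Through Bits

**Definition 3.1** (Residual Correlation Estimator). Given $\mathcal F_{i-1}$-measurable forecasts $p_i\in[-1,1]$, let

$$\hat g=\sum_{i\le n}(s_i-p_i)U_i .$$

The following conditional form of Bussgang's identity links the bits to the latent covariance.

**Lemma 3.2** (Bridge Identity). *Let $\sigma^2=V_\ell$ and $\mu_i=c^\top A^{\ell-1}x_{(i-1)\ell+1}$. For every choice of forecasts,*

$$\mathbb E[(s_i-p_i)U_i\mid\mathcal F_{i-1}]=2\phi_\sigma(\mu_i-h)\,g .$$

The hidden state affects only a scalar gain, which is large when the output is near the threshold. The total gain need not obey a law of large numbers, but it obeys a reversed Markov inequality.

**Lemma 3.3** (Time Spent near the Threshold). *Let $X_0=0$ and $X_{j+1}=FX_j+\zeta_j$, where the $\zeta_j$ are i.i.d. centered Gaussian vectors. Let $f$ be a nonzero finite nonnegative combination of functions $x\mapsto e^{-(\alpha^\top x)^2}$, and let $Y=\sum_{j<n}f(X_j)$. Then $\mathbb P(Y\le\delta\,\mathbb EY)\le\delta$.*

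Together, these lemmas bound the estimation error by the forecasting error.

**Lemma 3.4** (Reduction to Forecasting). *Let $0\le i_0\le n$ and $\mathcal E\in\mathcal F_{i_0}$, and put*

$$\Lambda=1+i_0+\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{i\le n}(s_i-p_i)^2\Big].$$

*With probability at least $\mathbb P(\mathcal E)-\delta/2$, we have $\operatorname{err}(\hat g)\le\mathrm{poly}\cdot\sqrt\Lambda/\Gamma$.*

The three lemmas are proved in App. B.2. The trivial forecast $p_i=0$ gives the bound $\mathrm{poly}\cdot\sqrt{\bar\tau/T}$, which is vacuous without mixing.

### 3.2 Forecasting the Next Bit

**Intuition for the rate** Suppose the output has size $S=\sqrt{\bar\tau}$. On a block of $L$ steps, it equals a low-dimensional oscillation plus fresh noise of size $\sqrt L$. A forecaster pays a logarithmic price per block to relearn the oscillation. It also errs on the fraction $\sqrt L/S$ of steps at which fresh noise decides the sign. Its loss is about $T/L+T\sqrt L/S$, which is smallest at $L=S^{2/3}$. Dividing the square root of this loss by the signal $T/S$ gives $S^{2/3}/\sqrt T$.

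Set $r=\lceil5d\log(2KT)\rceil$, $J=2r+20$ and $W=e^{Cr}$, with $C$ sufficiently large.

**Definition 3.5** (Expert). An expert is specified by a block length $L\le T$ and a finite set $\Omega$ of frequencies. At time $t=jL+k$, with $1\le k\le L$, its feature vector $\psi(k)$ consists of the constant $1$ and

$$L^{-a}\binom ka\cos(\omega k),\qquad L^{-a}\binom ka\sin(\omega k),\qquad 0\le a\le J,\quad \omega\in\Omega .$$

In each block, the expert restarts Bayesian logistic regression with prior $N(0,W^2I)$. It forecasts each sampled bit by the posterior predictive distribution given the earlier sampled bits of that block.

We say that $\Omega$ *covers* $A$ at scale $L$ if every eigenvalue $\lambda$ with $|\lambda|\ge1-2/L$ is within $6/L$ of $e^{\mathrm i\omega}$ for some $\omega\in\Omega$.

**Lemma 3.6** (Loss of a Covering Expert). *Let $\Omega$ be a possibly random set with $|\Omega|\le\mathrm{poly}$. The total log-loss $\mathcal L$ of the expert $(L,\Omega)$ satisfies*

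$$\mathbb E\big[\mathcal L\cdot\mathbb 1\{\Omega\text{ covers }A\text{ at scale }L\}\big]\le\mathrm{poly}\cdot\big(T/L+\sqrt L\,\Gamma\big).$$

The proof is in App. B.3. Now take all experts for which $L\le T^{1/3}$ is a power of two and $\Omega$ is a nonempty set of at most $d$ multiples of $2\pi/L$ in $[0,2\pi)$. Form their Bayes mixture with a uniform prior, and let $p_i$ be its predictive mean for $s_i$. We call the resulting estimator *exhaustive RCE*.

**Theorem 3.7** (Identification without Mixing). *For every $\tau\in[1,\infty]$ and every system in $\mathcal S(K,\tau)$, exhaustive RCE satisfies, with probability at least $1-\delta$,*

$$\operatorname{err}(\hat g)\le\mathrm{poly}\cdot\frac{\min(\tau,T)^{1/3}}{\sqrt T}.$$

The proof is in App. B.4.

### 3.3 Finding the Frequencies in Polynomial Time

Exhaustive RCE uses $T^{O(d)}$ experts. We can avoid this search under quantitative forms of two standard assumptions. Call a system *well-conditioned* if $\sigma_{\min}(H)\ge1/K$ and $|c^\top\xi|\ge1/K$ for every complex unit eigenvector $\xi$ of $A$. No separation between eigenvalues is required.

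Late in the trajectory, the harmonics of the largest mode can hide the smaller modes. During the first few blocks, however, all modes that survive for $L$ steps have comparable amplitudes. We therefore look for them there.

**Definition 3.8** (Frequency Screening). Let $n_0=\lceil(CKd/\delta)^{11}\rceil$. For a power of two $L\ge4$ and $0\le j<n_0$, put

$$Z_j(\omega)=\frac1L\sum_{k=1}^Lb_{jL+k}\,e^{-\mathrm i\omega k}.$$

Let $\Omega_L$ consist of the multiples $\omega$ of $2\pi/(8n_0L)$ in $[0,2\pi)$ for which $\max_j|Z_j(\omega)|\ge1/(2n_0)$. For $L\in\{1,2\}$, let $\Omega_L=\{0\}$.

**Lemma 3.9** (Screening). *Always $|\Omega_L|\le32n_0^4$. For a well-conditioned system in $\mathcal S(K,\tau)$, the set $\Omega_L$ covers $A$ at scale $L$ with probability at least $1-\delta/2$.*

*Screened RCE* uses one expert for each power of two $L\le T^{1/3}$. That expert predicts a fair coin up to time $n_0L$, and follows the expert $(L,\Omega_L)$ afterwards.

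**Theorem 3.10** (Polynomial Time). *For well-conditioned systems in $\mathcal S(K,\tau)$, screened RCE satisfies the bound of Thm. 3.7. It has a randomized implementation with the same guarantee that uses a number of arithmetic operations polynomial in $T,d,m,K$ and $1/\delta$.*

The proofs are in App. B.5 and B.6.

## 4 Limits of One-Bit Identification

### 4.1 On the Effect of the Mixing Time

The exponent in Thm. 3.7 cannot be improved.

**Theorem 4.1** (Lower Bound). *Let $d\ge2$. For every $\tau\in[1,\infty]$ and $T$, there are two well-conditioned systems in $\mathcal S(K,\tau)$ with the following property. Every estimator satisfies*

$$\operatorname{err}(\hat g)\ge\frac{c_0\min(\tau,T)^{1/3}}{\sqrt{\ell T}\,\log^2T}$$

*with probability at least $1/3$ on one of them.*

The proof, in App. B.7, uses a rotation by an irrational multiple of $\pi$. Its visits to the threshold are far apart in time. A small change of the process noise can therefore imitate the effect of the input at every visit. When the visits come in clusters, as for a random walk, a faster rate is possible.

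**Proposition 4.2** (Periodic Modes). *Fix a system in $\mathcal S(K,\infty)$ whose eigenvalues of modulus one all satisfy $\lambda^\ell=1$. RCE with $p_1=0$ and $p_i=s_{i-1}$ has error $O_{\mathbb P}(T^{-1/4}\log^CT)$.*

### 4.2 On the Effect of Unbounded Growth

Since the system starts at rest, deleting unreachable and unobservable states does not change the data. We may thus assume that $(A,[B\ H])$ is controllable and $(A,c^\top)$ is observable.

**Theorem 4.3** (Impossibility). *Suppose that such a system has $\sup_k\|A^k\|=\infty$. There is a finite $\kappa$ such that replacing $D$ by any $D'$ changes the law of the infinite sequence $(u_t,b_t)_{t\ge1}$ by at most $\kappa|D-D'|$ in total variation. Consequently, if $G_k\ne0$ for some $1\le k<\ell$ and $0<|D-D'|<1/\kappa$, no estimator is consistent for both systems.*

Prop. 4.2 and Thm. 4.3 are proved in App. B.8.

## 5 Conclusion

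A fixed one-bit sensor still allows identification without mixing, provided that the powers of the transition matrix stay bounded. The mixing time then enters the sample complexity as $\tau^{2/3}$, and the rate degrades to $T^{-1/6}$ when there is no mixing at all. Correlating the inputs with forecast residuals attains these rates, and no estimator improves their exponents.

# Appendix

## A Notation Table

| Symbol | Description |
|---|---|
| $\tau,\ \bar\tau$ | Bound on the mixing time, and $\min(\tau,T)$ |
| $g$ | First $\ell$ Markov parameters |
| $s_i,\ U_i,\ p_i$ | Sampled bit, its $\ell$ latest inputs, and its forecast |
| $V_t,\ \Gamma$ | Output variance, and $\sum_iV_{i\ell}^{-1/2}$ |
| $L,\ \Omega,\ \psi$ | Block length, frequencies and features of an expert |
| $n_0$ | Number of screening blocks |

## B Proofs and Derivations

We repeatedly use that, for $s\le t$,

$$y_t=c^\top A^{t-s}x_s+e,\qquad e\sim N(0,V_{t-s+1}), \tag{2}$$

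where $e$ is independent of all inputs and noises before time $s$. We also use $\mathbb P(|Z|>a)\le \exp(-a^2/2)$ for a standard Gaussian $Z$.

### B.1 Proof of Thm. 2.1

Here $g=(1,0)$. Let $\tilde b_t=\operatorname{sign}x_t$. This sequence is independent of the inputs, so $\sum_{t=2}^T\tilde b_tu_{t-k}\sim N(0,T-1)$ for $k=0,1$. Moreover,

$$\mathbb P(b_t\ne\tilde b_t\mid u,v)\le|u_t+v_t|/\sqrt{t-1}.$$

It follows that $\mathbb E|\sum_t(b_t-\tilde b_t)u_t|\lesssim\sqrt T$, and hence $\hat G_0=O_{\mathbb P}(\sqrt T)$.

The variables $(b_t-\tilde b_t)u_{t-1}$ are orthogonal. Indeed, in a product of two of them, the earliest input is independent of all other factors. Their sum thus has second moment $O(\sqrt T)$, so $\hat G_1/\sqrt T$ converges in law to $N(0,1)$. Therefore $\hat G_1/|\hat g|$ does not converge to zero in probability. ∎

### B.2 Proofs of Lem. 3.2, 3.3 and 3.4

**Proof of Lem. 3.2.** Let $(e,U)$ be centered and jointly Gaussian, with $\operatorname{Var}e=\sigma^2$. Then $U-\sigma^{-2}\mathbb E[eU]\,e$ is independent of $e$, and direct integration gives $\mathbb E[e\operatorname{sign}(a+e)]=2\sigma^2\phi_\sigma(a)$. Hence

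$$\mathbb E[\operatorname{sign}(a+e)\,U]=2\phi_\sigma(a)\,\mathbb E[eU]. \tag{3}$$

By (2), $y_{i\ell}=\mu_i+e$, where $(e,U_i)$ is independent of $\mathcal F_{i-1}$ and $\mathbb E[eU_i]=g$. Apply (3), and note that $\mathbb E[p_iU_i\mid\mathcal F_{i-1}]=0$. ∎

**Proof of Lem. 3.3.** For $Z\sim N(0,s^2)$,

$$\mathbb E\exp(-(a+Z)^2)=(1+2s^2)^{-1/2}\exp\big(-a^2/(1+2s^2)\big). \tag{4}$$

This is largest at $a=0$. Thus $\mathbb Ef(z+X_j)\le\mathbb Ef(X_j)$ for all $z$ and $j$. Started from any state, the chain therefore collects at most $\mathbb EY$ in expectation over at most $n$ steps.

Fix $a>0$. On $\{Y>a\}$, let $\iota$ be the first index with $\sum_{j\le\iota}f(X_j)>a$. The terms before $\iota$ sum to at most $a$, so

$$Y\le a+\mathbb 1\{Y>a\}\sum_{j=\iota}^{n-1}f(X_j).$$

The Markov property at $\iota$ gives $\mathbb EY\le a+\mathbb P(Y>a)\,\mathbb EY$. Take $a=\delta\,\mathbb EY$. ∎

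**Proof of Lem. 3.4.** By Lem. 3.2, $\hat g=Ng+M$, where $N=\sum_i2\phi_\sigma(\mu_i-h)$ and $M$ is a sum of martingale differences. Hence $\operatorname{err}(\hat g)\le2|M|/(N|g|)\le2K|M|/N$.

*The gain.* For $\sigma\ge1$ and $|h|\le1$, the inequality $(a-h)^2\le2a^2+2h^2$ gives

$$2\phi_\sigma(a-h)\ge\frac1{4\sigma}\exp(-a^2/\sigma^2). \tag{5}$$

By (4),

$$\mathbb E\big[\sigma^{-1}\exp(-\mu_i^2/\sigma^2)\big]=(\sigma^2+2\operatorname{Var}\mu_i)^{-1/2}\ge(2V_{i\ell})^{-1/2}. \tag{6}$$

Apply Lem. 3.3 to the chain $X_j=x_{j\ell+1}$. It gives $N\ge\delta\Gamma/24$ with probability at least $1-\delta/4$.

*The noise.* The conditional second moment of the $i$-th difference is at most that of $(s_i-p_i)U_i$. The sum of the first $i_0$ differences therefore has second moment at most $4m\ell i_0$. The later ones remain martingale differences after multiplication by $\mathbb 1_{\mathcal E}$. With $R=4m\ell\log T$,

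$$(s_i-p_i)^2|U_i|^2\le R(s_i-p_i)^2+4(|U_i|^2-R)_+ ,$$

and a coordinatewise tail bound gives $\mathbb E(|U_i|^2-R)_+\le2m\ell T^{-2}$. Altogether, $\mathbb E[\mathbb 1_{\mathcal E}|M|^2]\lesssim m\ell\Lambda\log T$. Markov's inequality at level $\delta/4$ completes the proof. ∎

### B.3 Proof of Lem. 3.6

**Step 1: approximating the free response.** Suppose that $\Omega$ covers $A$. We claim that for every state $x$ there is a vector $\theta$ with $|\theta|\le e^{Cr}|x|$ and

$$\big|c^\top A^{rL+k}x-\langle\theta,\psi(k)\rangle\big|\le Kd(2KT)^{-4d}|x|\qquad(1\le k\le L). \tag{7}$$

Let $\mathcal C$ be the boundary of the union of the discs of radius $1/L$ around the eigenvalues of $A$. Its length is at most $2\pi d$, and

$$c^\top A^{rL+k}x=\frac1{2\pi\mathrm i}\oint_{\mathcal C}z^{rL+k}\,c^\top(zI-A)^{-1}x\,dz .$$

Every $z\in\mathcal C$ is at distance at least $1/L$ from all eigenvalues, and $\|zI-A\|\le2K$. The determinant is, in modulus, the product of the singular values, so $\|(zI-A)^{-1}\|\le(2KT)^d$.

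On an arc around an eigenvalue with $|\lambda|<1-2/L$, we have $|z|^{rL+k}\le e^{-r}$. We discard these arcs.

On any other arc, $|z|^{rL}\le e^r$, and $z=e^{\mathrm i\omega}(1+\eta/L)$ for some $\omega\in\Omega$ and $|\eta|\le7$. Thus

$$z^k=e^{\mathrm i\omega k}\sum_{a\ge0}\eta^aL^{-a}\binom ka .$$

The terms with $a>J$ have total modulus at most $\sum_{a>J}7^a/a!\le e^{7e-J}\le e^{-2r}$. We discard them too.

The total error is at most $Kd(2KT)^de^{-r}|x|$, which gives (7). The real part of what remains is a linear combination of the features. Its coefficient vector has norm at most $Kd(2KT)^de^r7^{J+1}|x|\le e^{Cr}|x|$.

**Step 2: the loss of a comparator.** Consider the block $t=jL+k$. If $j>r$, apply Step 1 and (2) with $x=x_{(j-r)L}$. Otherwise apply them with $x=x_1=0$. Add $-h$ to the coefficient of the constant feature, and call the result $\theta_j$. Then

$$y_t-h=\langle\theta_j,\psi(k)\rangle+e_t+\epsilon_t .$$

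Here $e_t$ does not depend on $\Omega$, and is centered Gaussian with variance at most $\nu^2=5K^6(r+2)L$. The term $\epsilon_t$ obeys (7).

The bounds on $\theta_j$ and $\epsilon_t$ hold pathwise for every covering $\Omega$. In the rest of this proof, expectations are restricted to the event that $\Omega$ covers $A$. Since $\mathbb E|x_s|^2\le2dK^4T$ for $s\le T$, we have $\sum_t\mathbb E|\epsilon_t|\le1$ and $\mathbb E|\theta_j|^2\le W^2$.

Put $\gamma=2\nu\sqrt{\log T}\ge1$. The function $a\mapsto\log(1+\exp a)$ is increasing, $1$-Lipschitz and at most $\exp a$. Since $b_t(y_t-h)=|y_t-h|$, the logistic loss of $\theta_j/\gamma$ at time $t$ is at most

$$\exp(1-|y_t-h|/\gamma)+(|e_t|/\gamma-1)_++|\epsilon_t| .$$

The density of $y_t$ is at most $(2\pi V_t)^{-1/2}$, so the first term has expectation at most $3\gamma/\sqrt{V_t}$. The second has expectation at most $T^{-2}$. Over all sampled times, the comparators therefore have expected loss at most $3\gamma\Gamma+2$.

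**Step 3: the regret in one block.** We use the argument of Kakade and Ng (2004). Let $q\le\mathrm{poly}$ be the number of features, so that $|\psi(k)|\le\sqrt q$. Let $\mathcal L_j(\theta)$ be the logistic loss of $\theta$ on the sampled bits of block $j$, and let $\pi$ be the prior. The expert's loss on the block is $-\log\int \exp(-\mathcal L_j)\,d\pi$. By Jensen's inequality, this is at most $\mathbb E_Q\mathcal L_j+\mathrm{KL}(Q\|\pi)$ for every distribution $Q$. Taking $Q=N(\theta,I/(qL^2))$ gives, for every $\theta$,

$$-\log\int \exp(-\mathcal L_j)\,d\pi\le\mathcal L_j(\theta)+1+q\log(WL\sqrt q)+\frac{|\theta|^2}{2W^2}. \tag{8}$$

Put $\theta=\theta_j/\gamma$, take expectations, and sum over the at most $2T/L$ blocks. Since $\gamma\le\mathrm{poly}\cdot\sqrt L$, the lemma follows. ∎

### B.4 Proof of Thm. 3.7

Let $L$ be the largest power of two not exceeding $\bar\tau^{1/3}$. Round the argument of each eigenvalue to a multiple of $2\pi/L$. Since $2+\pi<6$, the resulting set covers $A$ at scale $L$.

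There are at most $T^{d+1}$ experts. The log-loss of their mixture thus exceeds that of this expert by at most $(d+1)\log T$. If the mixture assigns probability $P_i$ to the realized bit, then

$$(s_i-p_i)^2=4(1-P_i)^2\le-4\log P_i .$$

Take $i_0=0$ and let $\mathcal E$ be the whole space. Lem. 3.6 gives $\Lambda\le\mathrm{poly}\cdot(T/L+\sqrt L\,\Gamma)$. By Lem. 3.4 and (1), with probability at least $1-\delta$,

$$\operatorname{err}(\hat g)^2\le\mathrm{poly}\cdot\Big(\frac T{L\Gamma^2}+\frac{\sqrt L}\Gamma\Big)\le\mathrm{poly}\cdot\frac{\bar\tau/L+\sqrt{L\bar\tau}}T\le\mathrm{poly}\cdot\frac{\bar\tau^{2/3}}T. \tag{9}$$

∎

### B.5 Proof of Lem. 3.9

For $L\le2$, the set $\{0\}$ covers $A$, because $|\lambda-1|\le2\le6/L$. Let $L\ge4$.

**Size.** By Parseval's identity, the sum of $|Z_j|^2$ over the grid is $8n_0$. Each of the $n_0$ blocks thus contributes at most $32n_0^3$ frequencies.

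**A test variable for one mode.** Let $A\xi=\lambda\xi$ with $|\xi|=1$, $\lambda=|\lambda|e^{\mathrm i\omega}$ and $|\lambda|\ge1-2/L$. Choose the phase of $\xi$ so that $c^\top\xi$ is real and at least $1/K$. For the analysis only, define

$$Q_j=L^{-1/2}\sum_{s=1}^Le^{\mathrm i\omega(s+1)}(H^{-1}\xi)^\top w_{jL+s}.$$

This is a complex Gaussian variable with $\mathbb E|Q_j|^2\le K^2$. For $1\le k\le L$,

$$\mathbb E[y_{jL+k}Q_j]=L^{-1/2}\sum_{s=1}^{k-1}e^{\mathrm i\omega(s+1)}\lambda^{k-1-s}c^\top\xi=e^{\mathrm i\omega k}a_k,\qquad a_k=\frac{c^\top\xi}{\sqrt L}\sum_{s=0}^{k-2}|\lambda|^s\ge0 .$$

Since $(1-2/L)^L\ge1/16$, we have $a_k\ge\sqrt L/(32K)$ for $k>L/2$.

By (2) and (3), the expectation of $Z_j(\omega)Q_j$, given everything up to time $jL$, is

$$\beta_j=\frac2L\sum_{k=1}^La_k\,\phi_{\sqrt{V_k}}\big(c^\top A^{k-1}x_{jL+1}-h\big)\ge0 .$$

By (5), $\beta_j\ge f(x_{jL+1})$, where

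$$f(x)=\frac1{4L}\sum_{k=1}^L\frac{a_k}{\sqrt{V_k}}\exp\Big(-\frac{(c^\top A^{k-1}x)^2}{V_k}\Big).$$

The calculation in (6), with $V_{jL+k}\le5K^6n_0L$, gives $\mathbb Ef(x_{jL+1})\ge c_0/(K^4\sqrt{n_0})$. Put $\delta'=\delta/(4d)$. By Lem. 3.3,

$$\mathbb P\Big(\sum_{j<n_0}\beta_j\le c_0\delta'\sqrt{n_0}/K^4\Big)\le\delta'. \tag{10}$$

**Detection.** Let $\iota$ be the first $j<n_0$ with $|Z_j(\omega)|>1/n_0$, or $n_0-1$ if there is none. The event $\{j\le\iota\}$ is determined before block $j$. Also $\sum_{j\le\iota}|Z_j(\omega)|\le2$, since $|Z_j|\le1$. Therefore

$$\mathbb E\sum_{j\le\iota}\beta_j=\mathbb E\sum_{j\le\iota}Z_j(\omega)Q_j\le2\,\mathbb E\max_{j<n_0}|Q_j|\lesssim K\sqrt{\log n_0}.$$

If no block exceeds $1/n_0$, then $\sum_{j\le\iota}\beta_j$ is the full sum in (10). Markov's inequality and the choice of $n_0$ give

$$\mathbb P\Big(\max_j|Z_j(\omega)|\le1/n_0\Big)\le\delta'+\frac{CK^5\sqrt{\log n_0}}{\delta'\sqrt{n_0}}\le2\delta'.$$

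Each $Z_j$ is $L$-Lipschitz. Outside this event, the grid point $\omega'$ nearest to $\omega$ therefore belongs to $\Omega_L$, and $|\lambda-e^{\mathrm i\omega'}|\le6/L$. A union bound over at most $d$ eigenvalues completes the proof. ∎

### B.6 Proof of Thm. 3.10

**Error.** Choose $L$ as in App. B.4. If $n_0L<T$, let $\mathcal E$ be the event that $\Omega_L$ covers $A$, and let $i_0=\lceil n_0L/\ell\rceil$. If $n_0L\ge T$ or this $i_0$ exceeds $n$, the expert predicts only fair coins, and we take the whole space and $i_0=0$ instead. In either case $\mathcal E\in\mathcal F_{i_0}$, and $\mathbb P(\mathcal E)\ge1-\delta/2$ by Lem. 3.9.

The fair coins cost at most $n_0L\le n_0T/L$, and $i_0\le n_0L$. Lem. 3.6 again gives $\Lambda\le\mathrm{poly}\cdot(T/L+\sqrt L\,\Gamma)$, and (9) follows.

**Running time.** Screening takes polynomial time. Each $p_i$ is computed from sums and products of the block integrals in (8), evaluated on the bits seen so far and on both values of the next bit. At most $2T^2$ integrals are needed, and their integrands are log-concave.

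We use the following consequence of the optimization, rounding and integration algorithms of Lovász and Vempala (2006). Suppose that a function on a ball of radius $R$ in $\mathbb R^q$ can be evaluated, and that its logarithm is concave and $\beta$-Lipschitz. Then its integral can be approximated within a factor $1\pm\eta$, with failure probability $\eta$, in time polynomial in $q$, $1/\eta$ and $\log(2+\beta R)$.

Take $\eta=T^{-4}$. By (8) with $\theta=0$, each integral is at least $\exp(-T-\mathrm{poly})$. Truncating the prior at radius $R=WT\cdot\mathrm{poly}$ thus changes it by a relative amount at most $\eta$. On this ball, $\log(2+\beta R)\le\mathrm{poly}$.

Except with probability $2T^{-2}$, all forecasts are then accurate to $O(T^{-3})$. After clipping to $[-1,1]$, they are always admissible in Def. 3.1. The approximation changes $\Lambda$ by $O(1)$. ∎

### B.7 Proof of Thm. 4.1

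Let $R$ be the planar rotation by $\omega=\pi\sqrt2$. Use one input, leaving any others disconnected, and set

$$A=e^{-1/\tau}R,\qquad B=c=(1,0)^\top,\qquad H=I,\qquad h=0,\qquad D\in\{0,\varepsilon\},$$

where $0<\varepsilon\le1$. Both systems are well-conditioned and belong to $\mathcal S(K,\tau)$. Since $1\le|g|\le\sqrt\ell$, their normalized Markov parameters are at least $\varepsilon/\sqrt\ell$ apart. Write their outputs as $y_t$ and $y_t+\varepsilon u_t$. We bound the total variation distance between the two laws of the data.

**Step 1: side information.** Put $L=\lfloor\bar\tau^{1/3}\rfloor$ and $\gamma=4\sqrt{L\log T}$. Let $\mathcal A=\{1,1+L,1+2L,\dots\}$, ending at its first element that is at least $T$. Let $\mathcal G$ be generated by all inputs and the states $(x_a)_{a\in\mathcal A}$. These have the same law in both systems. Define

$$\bar y_t=\mathbb E[y_t\mid\mathcal G],\qquad \mathcal N=\{t\le T:|\bar y_t|\le2\gamma\}.$$

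Let $\mathcal E$ be the event that $|y_t-\bar y_t|\le\gamma$ and $|u_t|\le\gamma$ for all $t\le T$. Since $\operatorname{Var}(y_t\mid\mathcal G)\le2L$, we have $\mathbb P(\mathcal E^c)\le2T^{-3}$.

On $\mathcal E$, both systems have $b_t=\operatorname{sign}\bar y_t$ for $t\notin\mathcal N$. Also on $\mathcal E$, we have $|y_t|\le3\gamma$ for $t\in\mathcal N$.

**Step 2: hiding the input in the noise.** For $t\in\mathcal N\cap\mathcal A$, put $\Delta_t=1$. For other $t\in\mathcal N$, let $\Delta_t\le L$ be the distance from $t$ to $(\mathcal N\cup\mathcal A)\setminus\{t\}$. We construct a $\mathcal G$-measurable shift of $(w,v)$ that adds $\varepsilon u_t$ to $y_t$ for every $t\in\mathcal N$ and fixes the states on $\mathcal A$.

If $\Delta_t=1$, add $\varepsilon u_t$ to $v_t$. Otherwise put $a=\lfloor\Delta_t/2\rfloor$, and add to the state path the rotating tent

$$z_s=\varepsilon u_t\,(1-|s-t|/a)_+\,R^{s-t}c .$$

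This is achieved by adding $z_{s+1}-Az_s$ to $w_s$ for $t-a\le s<t+a$. Each of these increments has norm at most $\varepsilon|u_t|(1/a+1/\tau)\le2\varepsilon|u_t|/a$.

The tent vanishes at every other point of $\mathcal N\cup\mathcal A$, and different tents change disjoint sets of noise variables. Since $a\ge\Delta_t/3$, the whole shift has squared norm at most

$$\mathcal H=24\varepsilon^2\sum_{t\in\mathcal N}u_t^2/\Delta_t .$$

Given $\mathcal G$, the noise is a standard Gaussian on an affine subspace, and the shift is parallel to that subspace. By Pinsker's inequality, the two conditional laws of the outputs on $\mathcal N$ are within $\sqrt{\mathcal H}/2$ in total variation. Combining this with Step 1,

$$\mathrm{TV}\le3\,\mathbb P(\mathcal E^c)+\tfrac12\sqrt{\mathbb E[\mathcal H\mathbb 1_{\mathcal E}]}. \tag{11}$$

**Step 3: visits to the threshold are far apart.** Let $I_t=\mathbb 1\{|y_t|\le3\gamma\}$ for $1\le t\le T$, and $I_t=0$ otherwise. On $\mathcal E$, every $t\in\mathcal N$ satisfies

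$$\frac1{\Delta_t}\le\frac{I_t}{\max(1,\operatorname{dist}(t,\mathcal A))}+\sum_{0<|j|<L}\frac{I_tI_{t+j}}{|j|}. \tag{12}$$

Given the inputs, $y_t$ has variance

$$S_t^2=1+\sum_{k=0}^{t-2}e^{-2k/\tau}\ge e^{-2}\min(t,\tau),$$

which increases with $t$. For $j\ge1$, the conditional covariance of $y_t$ and $y_{t+j}$ is $e^{-j/\tau}(S_t^2-1)\cos j\omega$. Their conditional covariance matrix thus has determinant at least $S_t^4\sin^2j\omega$. Bounding Gaussian densities by their maxima,

$$\mathbb E[I_t\mid u]\lesssim\frac\gamma{S_t},\qquad \mathbb E[I_tI_{t+j}\mid u]\lesssim\frac{\gamma^2}{S_t^2|\sin j\omega|}. \tag{13}$$

For integers $j\ge1$ and $p$, we have $|2j^2-p^2|\ge1$. Hence $\operatorname{dist}(j\sqrt2,\mathbb Z)\ge1/(4j)$, and the points $0,\sqrt2,\dots,k\sqrt2$ are $1/(4k)$-separated modulo one. Since $|\sin j\omega|\ge2\operatorname{dist}(j\sqrt2,\mathbb Z)$, this gives $\sum_{j\le k}|\sin j\omega|^{-1}\lesssim k\log(2k)$. Summing over dyadic ranges,

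$$\sum_{1\le j<L}\frac1{j|\sin j\omega|}\lesssim\log^2T. \tag{14}$$

**Step 4: summation.** We have $\sum_{t\le T}S_t^{-1}\lesssim T/\sqrt{\bar\tau}$ and $\sum_{t\le T}S_t^{-2}\lesssim(T/\bar\tau)\log T$. Between consecutive points of $\mathcal A$, the weights $1/\max(1,\operatorname{dist}(t,\mathcal A))$ sum to $O(\log T)$. As $S_t$ increases,

$$\sum_{t\le T}\frac1{S_t\max(1,\operatorname{dist}(t,\mathcal A))}\lesssim\Big(1+\frac1L\sum_{t\le T}\frac1{S_t}\Big)\log T\lesssim\frac{T\log T}{L\sqrt{\bar\tau}} .$$

The bounds in (13) do not depend on $u$, and $\mathbb Eu_t^2=1$. Therefore (12)–(14) give

$$\mathbb E[\mathcal H\mathbb 1_{\mathcal E}]\lesssim\varepsilon^2\Big(\frac{\gamma T\log T}{L\sqrt{\bar\tau}}+\frac{\gamma^2T\log^3T}{\bar\tau}\Big)\lesssim\frac{\varepsilon^2T\log^4T}{\bar\tau^{2/3}} .$$

Take $\varepsilon=c_0\bar\tau^{1/3}/(\sqrt T\log^2T)$ with $c_0$ small. By (11), $\mathrm{TV}\le1/4$. Every test between the two systems then errs with probability at least $3/8$ on one of them. An estimate with error below $\varepsilon/(2\sqrt\ell)$ determines the system, and the theorem follows. ∎

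### B.8 Proofs of Prop. 4.2 and Thm. 4.3

**Proof of Prop. 4.2.** Constants here may depend on the system. Since $A$ has bounded powers, its eigenvalues of modulus one are semisimple. Thus $A^k(A^\ell-I)$ decays geometrically, and $\operatorname{Var}(y_t-y_{t-\ell})\le\nu^2$ for some constant $\nu$ and all $t>\ell$. For $i\ge2$,

$$\mathbb P(s_i\ne s_{i-1})\le\mathbb P\big(|y_{i\ell}-h|\le2\nu\sqrt{\log T}\big)+T^{-2}.$$

Hence $\Lambda=O(\Gamma\sqrt{\log T})$. Lem. 3.4 bounds the error by $O_{\mathbb P}(\Gamma^{-1/2}\log^CT)$, and $\Gamma$ is at least of order $\sqrt T$ by (1). ∎

**Proof of Thm. 4.3.** The matrix $A$ has an eigenvalue outside the unit circle or a nontrivial Jordan block on it. In both cases $\|A^k\|$ grows at least linearly in $k$.

Let $\mathcal O$ and $\mathcal R$ be the $d$-step observability and controllability matrices. They have full column rank and full row rank, respectively, so $\|\mathcal OA^k\mathcal R\|$ also grows at least linearly. The blocks of this matrix are $c^\top A^j[B\ H]$ for $k\le j\le k+2d-2$. Summing their squared norms over $k$ shows that $\operatorname{Var}(c^\top x_t)$ grows at least like $t^3$. Thus

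$$\kappa=\sum_{t\ge1}\big(1+\operatorname{Var}(c^\top x_t)\big)^{-1/2}<\infty .$$

Run both systems with the same inputs and noises. Given $u_t$, their bits differ only if $c^\top x_t+v_t$ falls in an interval of length $|(D-D')^\top u_t|$. This variable is independent of $u_t$. A union bound over $t$ shows that the two infinite sequences differ with probability at most $\kappa|D-D'|$.

If $G_k\ne0$ for some $1\le k<\ell$ and $D\ne D'$, the two normalized targets differ. An estimator consistent for both would force the total variation distance to equal one. ∎

## C Related Work

**Real-valued outputs.** Simchowitz et al. (2018) showed that fully observed linear systems can be learned without mixing. For hidden states, Oymak and Ozay (2019) treat stable systems and analyze the Ho–Kalman step from Markov parameters to system matrices. The closest works to ours are Simchowitz et al. (2019) and Bakshi et al. (2023), which allow spectral radius one, including Jordan blocks. The idea of subtracting a function of the past to reduce variance is theirs, and our choice of frequencies is related to the phase rank of Simchowitz et al. (2019). Their corrections are linear in the unquantized outputs. Thms. 4.1 and 4.3 show that their guarantees do not carry over to a fixed one-bit sensor. Kowshik et al. (2021) remove mixing for certain nonlinear systems, with an observed state and an expansive link.

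**Binary outputs.** Identification with binary sensors has a long history in control (Wang et al., 2003). Recent work treats finite impulse responses (Ye et al., 2026), or encoders that combine unquantized outputs before sending a bit (Liu et al., 2026). Stone et al. (2023) convert stationary moments of bits into latent Gaussian moments and apply a spectral method. Such conversions are called bridge functions in latent Gaussian models (Fan et al., 2017). The one we use, equation (3), goes back to Bussgang (1952).

**Online forecasting.** Inequality (8) follows Kakade and Ng (2004). Foster et al. (2018) showed how log-concave sampling makes logistic regression efficient with regret logarithmic in the comparator's norm. Balancing the length of a window against drift is standard in concept tracking (Helmbold and Long, 1994). The proof of Lem. 3.3 is a first-passage argument of the kind used in renewal theory.

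## D Limitations

The upper bounds assume Gaussian noise, white Gaussian inputs and a start from rest. The lower bounds do not cover feedback inputs or movable thresholds, which may allow faster rates. The bounds match in $T$ and $\tau$ up to logarithms, but the polynomial factors in the other parameters are large and have not been optimized. Without the conditioning assumption of Section 3.3, our running time is polynomial only for fixed $d$.
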